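# Positive Leakage Rate in Finite-State Asynchronous Systems Is Decidable for Two Observers and Undecidable for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a coalition of observers learns about a high-level agent when the agents have perfect recall but no common clock. Systems are finite Markov chains with rational probabilities. Leakage is the mutual information between the first $n$ observations of the high-level agent and the first $n$ observations of the observers. For one or two observers, we show that leakage is either $O(\log n)$ or $\Theta(n)$. We characterize the two cases by second- and third-order statistics of word counts, and decide in deterministic polynomial time which one holds. For three observers, no algorithm can distinguish systems that leak less than one bit in total from systems that leak at a positive rate, even when no two of the observers learn anything at all.

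## 1 Introduction

Halpern and O'Neill [2003] give a definition of probabilistic secrecy that makes sense for agents who do not know the time. When agents have perfect recall, their *run-based probabilistic secrecy* says that the history of one agent is independent of the history of the other. They close their paper with two kinds of question. One is how secrecy might be verified. The other is how it might be weakened, for instance by bounding the mutual information between local states instead of requiring it to vanish. Taken together, these ask for a way to tell, from a finite description of a system, whether its leakage stays small or accumulates at a positive rate for as long as it runs.

Asynchrony changes the nature of this problem. An observer sees its own events in order, but does not know how they line up with anyone else's. The histories drift against one another as a random walk does, and the drift can hide a correlation that is present at every moment. Suppose, for example, that a high-level bit is occasionally the exclusive-or of the latest bits seen by $k$ observers. As we show, one or two observers then learn at a positive rate, however rarely this happens. If it happens rarely enough, three observers learn less than two bits over the entire run.

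We prove that this difference between two and three observers is also the boundary of decidability. Our systems are finite Markov chains with hidden states, so the protocols and the scheduler are fixed, finite-state, and possibly randomized. We make no assumption of irreducibility or bounded drift.

* For at most two observers, leakage is $O(\log n)$ if the system satisfies an algebraic condition that we call *balance*, and is $\Theta(n)$ otherwise. Balance can be checked in deterministic polynomial time (Theorem 3.2).
* For three or more observers, it is undecidable whether leakage is bounded by an arbitrarily small constant or grows linearly, given that one of the two holds. This is so even if every pair of observers learns nothing (Theorem 4.4).

The intuition comes from the theory of directed polymers. With $k$ observers, the unknown alignment of the histories is a random walk in $k$ dimensions. Two candidate alignments meet infinitely often when $k\le2$, and this lets weak evidence reinforce itself. When $k\ge3$ they need not meet again, and leakage can depend on the frequency of very rare events, in which we encode a computation.

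Section 2 describes the model. Section 3 treats one or two observers, and Section 4 treats three. Section 5 discusses related work and the sources of our techniques, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Finite-State Systems and Leakage

There are $k+1$ agents. Agent $0$ is the high-level agent, and agents $1,\dots,k$ are the *observers*.

**Definition 2.1.** A *system* consists of a finite set of states, an initial state, and finitely many transitions. Each transition has a positive rational probability, and the probabilities out of each state sum to 1. A transition is either silent or delivers one letter to one agent.

A run $r$ is an infinite path from the initial state. The local state $r_j(m)$ is the word delivered to agent $j$ in the first $m$ steps. Thus agents have perfect recall, but see neither the state of the chain nor the passage of time. An event visible to several agents is modeled by several successive steps.

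Let $X^j$ be the whole sequence of letters delivered to $j$. Let $X^j_{\le n}$ be its prefix of length $n$, or all of $X^j$ if it is shorter.

**Definition 2.2.** The *leakage* of a system is
$$L(n)=I\big(X^0_{\le n}\,;\,X^1_{\le n},\dots,X^k_{\le n}\big).$$

Logarithms are natural. The function $L$ is nondecreasing and $O(n)$. For $k=1$, it vanishes identically iff run-based probabilistic secrecy holds. This follows from Proposition 4.7 of Halpern and O'Neill [2003], since the runs on which $j$ reaches local state $u$ are those on which $u$ is a prefix of $X^j$.

We use three standard facts about discrete random variables.

* **(I1)** Conditioning on $D$, or adding $D$ to one argument, changes a mutual information by at most $H(D)$.
* **(I2)** For bounded $\Phi$, we have $I(A;B)\ge \mathbb E\,\Phi(A,B)-\log\max_b\mathbb E\,e^{\Phi(A,b)}$. This follows from the Donsker–Varadhan inequality.
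* **(I3)** An integer variable of variance $v$ has entropy at most $\frac12\log\big(2\pi e(v+\frac1{12})\big)$.

One could instead measure $L'(m)=I(r_0(m);r_1(m),\dots,r_k(m))$. Conditioning on the lengths of the local states gives $L'(m)\le L(m)+O(\log m)$. Conversely, for a large constant $C$, the word $r_j(Cm)$ determines $X^j_{\le m}$ outside an event of exponentially small probability, so $L(m)\le L'(Cm)+o(1)$. The distinction between $O(\log n)$ and $\Theta(n)$ is therefore the same for both measures.

**Example 2.3.** The system runs in rounds. In each round, each observer independently receives a fair bit with probability $1/2$. Then each observer receives one more fair bit. Finally, agent 0 receives a *check bit* and an end-of-round marker. With probability $a>0$ the check bit is the exclusive-or of the observers' last bits, and otherwise it is a fresh fair bit.

## 3 Secrecy Against One or Two Observers

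### 3.1 Defining Balance

Let $k\le2$. Almost every run eventually enters a closed strongly connected set of states. We call each such set that is reachable a *component*.

We normalize a component by adding self-loops at every state and rescaling the other probabilities by a common factor. One loop is silent. For each of the agents $0,1,2$ that receives nothing in the component (or is absent), another loop delivers a fixed dummy letter to that agent. This does not change $L_q$, the leakage of the component when started in state $q$. The component is now aperiodic, and each agent $j$ receives letters at a stationary rate $\rho_j>0$ per step.

Consider the stationary run of the component, with time ranging over $\mathbb Z$. A *$j$-observable* $f$ of *memory* $\ell$ is given by a real function on words of length $\ell$. Its value $f_t$ is this function applied to $j$'s last $\ell$ letters if step $t$ delivers a letter to $j$, and is $0$ otherwise. It is *centered* if $\mathbb Ef_t=0$.

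The *clock* $\tau_j$ is the $j$-observable given by the constant $1/\rho_j$, so it has mean 1. Writing $\mathrm{Cum}$ for the third joint cumulant, put
$$\kappa(f,g)=\sum_{s}\mathrm{Cov}(f_0,g_s),\qquad \kappa(f,g,h)=\sum_{s,t}\mathrm{Cum}(f_0,g_s,h_t).$$
These sums converge absolutely.

**Definition 3.1.** A component is *balanced* if all centered observables $f,g,h$ of agents $0,1,2$, respectively, satisfy

* **(B1)** $\kappa(f,g)=\kappa(f,h)=0$;
* **(B2)** $\beta(f,g,h):=\kappa(f,g,h)-\kappa(g,h)\,\kappa(f,\tau_1)=0$.

Condition (B1) says that long-run word counts of agent 0 are uncorrelated with those of either observer. Condition (B2) says the same about the product of two observers' counts. The subtracted term accounts for the fact that agent 0 may affect how fast the observers run, which in itself they cannot see. When $k=1$, every centered $h$ is zero and only (B1) matters.

### 3.2 Characterizing and Deciding Positive Leakage

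**Theorem 3.2.** *Consider a system with at most two observers. If all its components are balanced, then $L(n)=O(\log n)$. Otherwise $L(n)=\Theta(n)$. Which case holds can be decided in deterministic polynomial time.*

In Example 2.3, let $f,g,h$ be the current bits written as $\pm1$, with $f=0$ on markers. If $k=1$, then $\kappa(f,g)>0$. If $k=2$, then $\kappa(g,h)=0$ and $\kappa(f,g,h)>0$. In both cases leakage is linear for every $a>0$.

The theorem rests on four propositions, each about a single normalized component.

**Proposition 3.3.** *If the component is balanced, then $L_q(n)=O(\log n)$ for every state $q$.*

The converse is harder. A failure of (B1) can be detected by comparing counts over long windows. A failure of (B2) cannot be exploited so directly, because the evidence that it supplies is of the same order as the cost of guessing the alignment. At first we obtain only a bound on the size of $\beta$.

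Call a family $(f_a)$ of centered observables of one agent a *unit family* if $\kappa(F,F)\le\sum_a x_a^2$ for every finite real combination $F=\sum_a x_af_a$.

**Proposition 3.4.** *Suppose that $L_q(n)$ is not $\Omega(n)$ for some $q$. Then (B1) holds. Moreover, there is a constant $C$ such that, for all finite unit families $(f_a),(g_b),(h_c)$ of agents $0,1,2$ and all real $\lambda_{abc}$,*
$$\Big(\sum_{a,b,c}\lambda_{abc}\,\beta(f_a,g_b,h_c)\Big)^2\le C\,Q,\qquad Q=\sum_{a,b,c}\lambda_{abc}^2+\sum_a\Big(\sum_{b,c}\lambda_{abc}\,\kappa(g_b,h_c)\Big)^2.\tag{1}$$

The next step shows that $\beta$ cannot be bounded without being zero. Given one nonzero value, we multiply each of the three observables by delayed copies of itself. Every scale of delay contributes a comparable amount to (1), and there are infinitely many scales.

**Proposition 3.5.** *If (B1) holds, and (1) holds with a constant $C$ independent of the families and coefficients, then (B2) holds.*

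Finally, although balance consists of infinitely many equations, they have finite-state structure.

**Proposition 3.6.** *Balance is decidable in deterministic polynomial time.*

**Proof of Theorem 3.2.** Let $D$ be the part of the run up to its first entry into a component. Its length has exponential tails, so $H(D)<\infty$. Conditional on a value of $D$ that has length $d$ and ends in $q$, the leakage lies between $L_q(n-d)$ and $L_q(n)$.

If all components are balanced, (I1) and Proposition 3.3 give $L(n)=O(\log n)$. If some component is not, Propositions 3.4 and 3.5 give $L_q(n)=\Omega(n)$ for all its states, and (I1) gives $L(n)=\Omega(n)$. Proposition 3.6 supplies the algorithm. ∎

## 4 Secrecy Against Three Observers

### 4.1 Parity Systems

We generalize Example 2.3 by letting the number of check bits vary.

**Definition 4.1.** A *parity system* is a system with three observers, each of whom reads successive bits from its own tape of independent fair bits. It runs in independent, identically distributed rounds of the following form.

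1. Each observer independently reads one bit with probability $1/2$.
2. Independently of the tapes and of step 1, the system draws a word $w$ and a mode, *live* or *decoy*.
3. Agent 0 receives $w$, interleaved with $c(w)$ check bits at positions determined by $w$, and then an end-of-round marker. For each check, every observer reads one bit. The check bit is the exclusive-or of these three bits in live mode, and a fresh fair bit in decoy mode.

The letters of $w$, the check bits, and the marker come from disjoint alphabets.

In a parity system, the history of agent 0 is independent of the joint history of any two observers. The reason is that each live check is masked by a different bit of the third tape.

Let $p(w)$ be the probability that a round is live and has word $w$. Let $a(w)$ be the conditional probability that it is live given $w$, and put $z(w)=a(w)2^{c(w)}$.

**Proposition 4.2.** *In a parity system, the following hold.*

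*(a) If $\eta:=\sum_w p(w)z(w)^{2/3}\log(e+z(w))<1/48$, then $L(n)\le-\frac32\log(1-48\eta)$ for all $n$.*

*(b) If $p(w)z(w)^{2/3}\ge12$ for some $w$, then $L(n)=\Theta(n)$.*

For Example 2.3 with $k=3$ and $a\le1/20$, part (a) gives $L(n)<1.2$ for all $n$, which is less than two bits. Thus a persistent correlation need not produce a persistent leak.

### 4.2 Undecidability

To use Proposition 4.2, we need to arrange that either a sum over all words is small or one of its terms is large. The following lemma creates such a gap. A *weighted automaton* assigns to a word the sum, over its accepting paths, of the products of the weights along them.

**Lemma 4.3.** *From an instance of Post's correspondence problem one can compute an integer $C\ge1$ and a regular language of words, called transcripts, with the following properties. Each transcript $w$ contains $T(w)\ge1$ letters from a distinguished subalphabet, and has an integer error $\mathrm{err}(w)\ge0$.*

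*(a) For each integer $\Lambda\ge2$ one can compute a weighted automaton with nonnegative rational weights whose value $F(w)$ is $0$ on non-transcripts, is at least $(\Lambda/2)^{\mathrm{err}(w)}$ on transcripts, and is $1$ if $\mathrm{err}(w)=0$.*

*(b) If the instance is solvable, there are transcripts with error $0$ and arbitrarily large $T(w)$.*

*(c) If it is unsolvable, then every transcript has $T(w)\le\mathrm{err}(w)$ and $|w|\le C^{\mathrm{err}(w)}$, and at most $C^m$ transcripts have error $m$.*

**Theorem 4.4.** *Fix $k\ge3$ and a rational $\sigma>0$. No algorithm distinguishes systems with $k$ observers in which $L(n)\le\sigma$ for all $n$ from those in which $L(n)=\Theta(n)$. This holds even for systems in which the history of agent 0 is independent of the joint history of any two observers.*

**Proof.** Additional observers can be left idle, so take $k=3$. We reduce from Post's correspondence problem, which is undecidable [Post 1946].

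Apply Lemma 4.3 with $\Lambda=32C^3$. Consider the automaton for $F$ and a deterministic automaton for the transcripts. Choose an integer $K\ge1$ such that, in both, multiplying each transition weight by $4^{-K}$ makes the total weight out of every state at most $1/2$.

For a small rational $\varepsilon>0$, let a round be

* live with transcript $w$, with probability $\varepsilon4^{-K|w|}$;
* a decoy with transcript $w$, with probability $\varepsilon4^{-K|w|}F(w)$;
* a decoy with the empty word and no checks, with the remaining probability.

Perform $3K$ checks after each letter, and one more after each distinguished letter. Thus $c(w)=3K|w|+T(w)$.

This is a finite-state system. To see this, let $h(q)$ be the total weight of accepting paths from state $q$ in one of the rescaled automata. These numbers are rational, and are computed by solving a linear system. Discard the states with $h(q)=0$. Take a transition $q\to q'$ of weight $x$ with probability $xh(q')/h(q)$, and stop with the remaining probability. This generates words, letter by letter, with probability proportional to their weight.

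For every transcript, $a(w)=1/(1+F(w))$, so
$$p(w)z(w)^{2/3}=\varepsilon\left(\frac{2^{T(w)}}{1+F(w)}\right)^{2/3}.$$
If the instance is solvable, this quantity is unbounded by Lemma 4.3(a) and (b). Leakage is then linear by Proposition 4.2(b).

If the instance is unsolvable, use Lemma 4.3(c) and the bound $\log(e+z(w))\le c(w)+1\le5K|w|$ to get
$$\eta\le5K\varepsilon\sum_{m\ge1}C^{2m}(4/\Lambda)^{2m/3}=5K\varepsilon\sum_{m\ge1}4^{-m}\le2K\varepsilon .$$
So we can compute an $\varepsilon$ for which Proposition 4.2(a) gives $L(n)\le\sigma$ in this case. ∎

## 5 Related Work

### 5.1 Verifying Information Flow

Cassez, van der Meyden, and Zhang [2014] determine the complexity of several possibilistic notions of secrecy in synchronous systems. Beauquier, Duflot, and Lifshits [2007] decide the exact absence of certain flows in finite Markov chains. Biondi et al. [2014] study the leakage of nonterminating processes modeled by Markov chains.

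The closest result in form is that of Mestel [2019]. He proves that the min-entropy capacity of a deterministic synchronous transducer is either logarithmic or linear, and that the two cases can be distinguished in polynomial time. His agents choose their strategies, while ours are fixed. On the other hand, our systems are probabilistic and asynchronous, and we measure Shannon information, so neither result contains the other.

In a synchronous system, the joint law of the histories and the product of their marginals are both hidden Markov laws on one sequence. Chen and Kiefer [2014] decide in polynomial time whether two such laws are mutually singular. Asynchrony leads instead to automata with several tapes. Our algorithm calls the equivalence test of Arvind, Chatterjee, and Mukhopadhyay [2024], which builds on Harju and Karhumäki [1991] and Worrell [2013]. Covariances of sums in transducers are studied by Heuberger, Kropf, and Wagner [2014].

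### 5.2 Synchronization Errors and Directed Polymers

Jeong and Pernice [2026] prove that uniform inputs have a positive information rate through the binary deletion channel at every deletion probability below 1. Their proof compares the biases of blocks, and they point out the connection with polymers. The positivity statement is the case of Theorem 3.2 in which agent 1 receives each of agent 0's fair bits with a fixed probability, since then $\kappa(f,g)>0$. The theorem settles the corresponding question for every finite-state source and channel, and for two receivers.

For polymers in an independent environment, arbitrarily weak disorder changes the free energy in dimension one [Comets and Vargas 2006] and dimension two [Lacoin 2010], but not in dimension three [Imbrie and Spencer 1988; Bolthausen 1989]. Those theorems do not apply directly here. Our environment is built from a few sequences, and the alignment may depend on their contents.

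We do borrow several ideas. Coarse-graining the alignment, and using a quadratic statistic in dimension two, follow Lacoin. The comparison of two alignments in Proposition 4.2(a) follows Birkner [2004], and the use of fractional moments follows Derrida et al. [2009]. The exponent $2/3$ corresponds to the critical tail exponent found by Viveros [2019]. Checking arithmetic with the weights of an automaton is familiar from Krob [1994] and Almagor, Boker, and Kupferman [2011].

## 6 Conclusion

We have determined, for every number of observers, whether a positive rate of leakage in a finite-state asynchronous system can be detected algorithmically. Against two observers, the lack of a common clock never conceals an imbalance. Against three it can, and deciding whether it does is impossible in general.

Two questions remain. We have not determined which growth rates occur within the $O(\log n)$ case. We have also kept the protocols fixed, and it would be useful to have a version of Theorem 3.2 in which the high-level agent chooses a protocol adversarially.

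## Appendix A: Proofs for Section 3

Fix a normalized component. The letters $C$ and $c$ denote positive constants that may change from line to line.

Given finitely many observables, extend the state to record the last transition and sufficiently many recent letters of each agent. On the states of positive stationary probability, this *extended chain* $(x_t)$ is irreducible and aperiodic. The observables are functions of $x_t$. A run from $q$ can be viewed as starting in an extended state lying over $q$.

We use the following standard properties of finite chains, together with the martingale central limit theorem and the inequalities of Azuma and Doob.

**(M1)** If $\varphi$ has stationary mean zero, then
$$\varphi(x_t)=\Delta^\varphi_t+\hat\varphi(x_{t-1})-\hat\varphi(x_t),$$
where $\hat\varphi=\sum_{s\ge1}P^s\varphi$, $P$ is the transition matrix, and the $\Delta^\varphi_t$ are bounded martingale differences.

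**(M2)** The sums $\kappa$ are unchanged when an argument is changed by a stationary difference $U_t-U_{t-1}$ with summable cumulants, since the added terms telescope. For stationary martingale differences $\Delta_i(t)$, we have $\kappa(\Delta_i,\Delta_j)=\mathbb E\,\Delta_i(0)\Delta_j(0)$ and
$$\kappa(\Delta_0,\Delta_1,\Delta_2)=\mathbb E\,\Delta_0(0)\Delta_1(0)\Delta_2(0)+\sum_{i}\sum_{t\ge1}\mathbb E\,\Delta_i(0)\Delta_j(t)\Delta_l(t),\tag{2}$$
where $\{i,j,l\}=\{0,1,2\}$.

**(M3)** An agent receives fewer than $n$ letters in $d$ steps with probability at most $Cne^{-cd/n}$, as one sees by splitting the steps into $n$ intervals. Hence a joint cumulant of two or three uniformly bounded observables of memory at most $n$, at times spanning $d$ steps, is at most $Cne^{-cd/n}$ in absolute value.

### A.1 Balance Implies Logarithmic Leakage

**Proof of Proposition 3.3.** Let $u,v,w$ range over words of length $n$ for agents $0,1,2$. Write $[u]$ for the observable given by the indicator of $u$. Put $R=n^3$ and
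$$\langle u\rangle=\mathbb E[u]_0,\qquad\langle u,v\rangle=\sum_{|s|\le2R}\mathbb E\,[u]_0[v]_s,\qquad\langle u,v,w\rangle=\sum_{|s|,|t|\le R}\mathbb E\,[u]_0[v]_s[w]_t,$$
and similarly for the other words and pairs. Write $A\lesssim B$ if $A\le n^CB+Ce^{-cn^2}$ uniformly in the words. By (M3), truncating the sums $\kappa$ to these ranges costs $O(e^{-cn^2})$.

Take $f=[u]-\langle u\rangle\tau_0$, $g=[v]-\langle v\rangle\tau_1$, and $h=[w]-\langle w\rangle\tau_2$. Expand (B1). Since the clocks are bounded, we get
$$\langle u,v\rangle\lesssim\langle u\rangle\langle v\rangle,\qquad\langle u,w\rangle\lesssim\langle u\rangle\langle w\rangle .$$

Now expand the truncated sum for $\kappa(f,g,h)$. Each term other than $\langle u,v,w\rangle$ is bounded by a polynomial in $n$ times one of
$$\langle u\rangle\langle v,w\rangle,\quad\langle v\rangle\langle u,w\rangle,\quad\langle w\rangle\langle u,v\rangle,\quad\langle u\rangle\langle v\rangle\langle w\rangle.$$
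Also $|\kappa(g,h)|\lesssim\langle v,w\rangle+\langle v\rangle\langle w\rangle$ and $|\kappa(f,\tau_1)|\lesssim\langle u\rangle$. So (B2) gives
$$\langle u,v,w\rangle\lesssim\langle u\rangle\big(\langle v,w\rangle+\langle v\rangle\langle w\rangle\big).$$

Let $p(u,v,w)$ be the law of the first $n$ letters of the three agents from $q$. The stationary chain is in $q$ with positive probability, and by (M3) those letters arrive within $R$ steps except with probability $O(e^{-cn^2})$. Hence $p(u,v,w)\lesssim\langle u,v,w\rangle$.

The two factors in the last display have polynomial total mass. Normalize them, and average each with the uniform distribution to absorb the term $Ce^{-cn^2}$. We obtain probability distributions $Q_0,Q_1$ with $p(u,v,w)\le n^CQ_0(u)Q_1(v,w)$. Mutual information is at most the relative entropy to any product distribution, so $L_q(n)\le C\log n$. ∎

### A.2 Sublinear Leakage Bounds $\beta$

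Fix $\omega>0$ and smooth functions $\psi_0,\psi_1,\psi_2:\mathbb R\to[0,1]$ supported in $(2\omega,1-2\omega)$. Choose them so that $\int\psi_0>0$ and $\psi_{j+1}=1$ within distance $4\omega$ of the support of $\psi_j$.

Let $T_j(t)=\sum_{s=1}^t\tau_j(x_s)$. Given a window length $W$ and offsets $|y_j|\le\omega$, put $\psi^j_t=\psi_j(y_j+T_j(t)/W)$. For a centered $j$-observable $f$, put
$$S(f)=W^{-1/2}\sum_{t=1}^W\psi^j_tf_t .$$

**Lemma A.1.** *As $W\to\infty$, the following hold uniformly in the offsets and the initial extended state.*

*(a) $\mathbb ES(f)=o(W^{-1/2})$.*

*(b) The joint moments of finitely many such sums converge to those of a centered Gaussian vector. Its covariance for observables $f,f'$ of agents $j,j'$ is $\kappa(f,f')\int\psi_j\psi_{j'}$.*

*(c) If (B1) holds and $f,g,h$ belong to agents $0,1,2$, then*
$$\mathbb E\,S(f)S(g)S(h)=W^{-1/2}\Big(\beta(f,g,h)\int\psi_0+o(1)\Big).$$

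**Proof.** Outside an event of exponentially small probability, $|T_j(t)-t|\le\omega W$ for all $j$ and all $t\le W$. That event contributes negligibly to every expression below. Outside it, $\psi^j_0=\psi^j_W=0$, and $\psi^j_t\psi^{j'}_t=\psi^j_t$ for $j<j'$.

For any mean-zero function $\varphi$ of the extended state, (M1) and summation by parts give
$$\sum_{t=1}^W\psi^j_t\varphi(x_t)=M_j(\varphi)+\sum_{t=1}^W(\psi^j_t-\psi^j_{t-1})(\varphi+\hat\varphi)(x_t),\qquad M_j(\varphi)=\sum_{t=1}^W\psi^j_{t-1}\Delta^\varphi_t .$$
The last sum in the first equation is bounded. Up to a term that tends to zero in probability, it equals
$$W^{-1}\sum_t\psi_j'(y_j+t/W)\,\tau_j(x_t)\,(\varphi+\hat\varphi)(x_t).$$
By the law of large numbers this tends to a multiple of $\int\psi_j'=0$. So that sum is $o(1)$ in every $L^p$. This proves (a). Part (b) follows from the martingale central limit theorem and Azuma's inequality.

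For (c), it suffices to compute $\mathbb E\,M_0(f)M_1(g)M_2(h)$ up to $o(W)$. A term of the expanded product has mean zero unless its largest time occurs at least twice. The terms with all three times equal contribute $W\int\psi_0\cdot\mathbb E\,\Delta^f\Delta^g\Delta^h+o(W)$.

Let $v_{gh}(x)=\mathbb E[\Delta^g_t\Delta^h_t\mid x_{t-1}=x]$, which has stationary mean $\kappa(g,h)$. By the martingale property, the terms in which only $g$ and $h$ have the largest time contribute
$$\mathbb E\Big[M_0(f)\sum_{t=0}^{W-1}\psi^1_t\psi^2_t\,v_{gh}(x_t)\Big].$$
Replace $\psi^1_t\psi^2_t$ by $\psi^1_t$, and write $v_{gh}=\varphi+\kappa(g,h)\tau_1$ with $\varphi$ of mean zero. Outside the exceptional event,
$$\sum_t\psi^1_t\tau_1(x_t)=\rho_1^{-1}\sum_{i\ge1}\psi_1\big(y_1+i/(\rho_1W)\big)$$
is deterministic, so this part contributes negligibly. The part $\varphi$ contributes
$$W\Big(\int\psi_0\Big)\big(\kappa(f,v_{gh})-\kappa(g,h)\kappa(f,\tau_1)\big)+o(W).$$
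By (B1), $v_{fh}$ and $v_{fg}$ already have mean zero. The other two cases therefore contribute $W\int\psi_0$ times $\kappa(g,v_{fh})$ and $\kappa(h,v_{fg})$, up to $o(W)$. Finally, $\kappa(f,v_{gh})=\sum_{t\ge1}\mathbb E\,\Delta^f_0\Delta^g_t\Delta^h_t$, and likewise for the other two. The claim follows from (2). ∎

Given $N$, put $N_j=\lceil\rho_jN\rceil$. Let $X^j[d]$ consist of letters $d+1,\dots,d+N_j$ of $X^j$. An *$(N,\varepsilon)$-test* is a set of triples of words such that, from every initial state:

1. for all integers $0\le d_1,d_2\le\sqrt N$, it contains $(X^0[0],X^1[d_1],X^2[d_2])$ with probability at least $1/2$;
2. for all fixed words $v,w$, it contains $(X^0[0],v,w)$ with probability at most $\varepsilon$.

**Lemma A.2.** *There is an $\varepsilon\in(0,1/5)$, depending only on the component, such that an $(N,\varepsilon)$-test for a sufficiently large $N$ implies $L_q(n)=\Omega(n)$ for every $q$.*

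**Proof.** Let $\sigma_s$ be the step at which agent 0 receives letter number $sN_0$, with $\sigma_0=0$. Let $\Gamma_s=(\Gamma^1_s,\Gamma^2_s)$ be the numbers of letters that the observers have received by then, rounded up to multiples of $\lfloor\sqrt N\rfloor$.

Apply (M1) to $\tau_j-\tau_0$, and note that $\mathbb E(\sigma_{s+1}-\sigma_s)=O(N)$. It follows that each coordinate of $\Gamma_{s+1}-\Gamma_s$ has variance $O(N)$. By (I3), $H(\Gamma_{s+1}-\Gamma_s)\le C_1$ for a constant $C_1$ independent of $N$.

Take $n=2mN$ and $V=(X^1_{\le n},X^2_{\le n},\Gamma_0,\dots,\Gamma_{m-1})$. For $s<m$, let $\Phi_s$ indicate that
$$\big(X^0[sN_0],\,X^1[\Gamma_s^1],\,X^2[\Gamma_s^2]\big)$$
lies within the first $n$ letters of each history and belongs to the test. Since $\sigma_m/m\to N_0/\rho_0<2N$, all these words lie within the first $n$ letters with probability tending to 1 as $m\to\infty$. The strong Markov property and condition 1 give $\mathbb E\sum_s\Phi_s\ge m/2-o(m)$.

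Let $A=\log(1/\varepsilon)$. With a fixed value substituted for $V$, condition 2 and the strong Markov property give $\mathbb E\exp(A\sum_s\Phi_s)\le(1+\varepsilon e^A)^m=2^m$. By (I2) and (I1),
$$L_q(2mN)\ge m\big(A/2-\log2-C_1-o(1)\big).$$
Choose $\varepsilon$ so that $A/2>\log2+C_1$, and use the monotonicity of $L_q$. ∎

**Proof of Proposition 3.4.** We construct tests, with $\varepsilon$ as in Lemma A.2. Let $K$ be an integer, let $W$ be a large multiple of $K^2$, and put $M=W/K^2$ and $N=MW=(W/K)^2$.

Put $d_0=0$, and let $d_1,d_2\le\sqrt N$. Say that agent $j$ is *on time* at $m$ if
$$|T_j(mW)-d_j/\rho_j-mW|\le\omega W.$$
By (M1) and Doob's inequality, all agents are on time at all $m\le M$ except with probability $O(K^{-2})$. Fix $K$, depending only on the component, so that this probability is at most $\varepsilon/2$.

For a word supplied to the test for agent $j$, and for $0\le m<M$, define
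$$S_m(f)=W^{-1/2}\sum_i\psi_j\big(i/(\rho_jW)-m\big)f(i),$$
where $f(i)$ is the value of $f$ at the word's $i$th letter. For large $W$, the terms with nonzero weight depend only on the word.

If $j$ is on time at $m$ and $m+1$, then $S_m(f)$ equals the sum of Lemma A.1 for steps $mW+1,\dots,(m+1)W$, with an offset known at step $mW$. In the estimates below we replace $S_m(f)$ by that sum, and by zero if a relevant agent is not on time at $m$. This changes nothing when all agents are always on time, and it lets us apply Lemma A.1 conditionally on the past.

First assume (B1), and let $B=\big(\int\psi_0\big)\sum\lambda_{abc}\beta(f_a,g_b,h_c)$. We may assume $Q>0$. Define
$$Y_{m,a}=\sum_{b,c}\lambda_{abc}S_m(g_b)S_m(h_c),\qquad\xi_m=\sum_aS_m(f_a)Y_{m,a},\qquad\theta=\frac{\sqrt M\,|B|}{2K}.$$
The test accepts if $\sum_{m,a}Y_{m,a}^2\le30MQ$ and $|\sum_m\xi_m|\ge\theta$.

*Condition 1.* In the Gaussian limit of Lemma A.1(b), each of the three families has covariance matrix at most the identity. The first family is independent of the other two by (B1). The cross-covariance matrix of the other two has operator norm at most 1. The formula for Gaussian fourth moments therefore bounds the limiting mean of $Y_{m,a}^2$ by
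$$\Big(\sum_{b,c}\lambda_{abc}\kappa(g_b,h_c)\Big)^2+2\sum_{b,c}\lambda_{abc}^2 .$$
So for large $W$, the conditional means of $\sum_aY_{m,a}^2$ and of $\xi_m^2$ are at most $3Q$. By Markov's inequality, the first acceptance condition fails with probability at most $1/10$.

When all agents are on time, Lemma A.1(c) shows that the conditional means of the $\xi_m$ sum to
$$MW^{-1/2}(B+o(1))=\sqrt M\,(B/K+o(1)).$$
The remainder is a martingale of variance at most $3MQ$. It exceeds $\theta/2$ in absolute value with probability at most $48K^2Q/B^2$.

*Condition 2.* For fixed $v,w$, the $Y_{m,a}$ are constants, and we may assume $\sum Y_{m,a}^2\le30MQ$. Only agent 0 needs to be on time. By Lemma A.1(a) and Cauchy–Schwarz, the conditional means of the $\xi_m$ sum to $o(MW^{-1/2})=o(\sqrt M)$. By Lemma A.1(b), the remaining martingale has variance at most $60MQ$. So the test accepts with probability at most $\varepsilon/2+960K^2Q/B^2$.

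If $B^2\ge1920K^2Q/\varepsilon$, both conditions hold for all large $W$. By Lemma A.2 this contradicts the hypothesis. Hence (1) holds, with a constant depending only on the component.

It remains to prove (B1). Suppose that $\kappa(f,g)\ne0$, where $g$ belongs to either observer, and scale so that $\kappa(f,f),\kappa(g,g)\le1$. Use the same test with
$$Y_m=S_m(g),\qquad\xi_m=S_m(f)Y_m,\qquad Q=1,\qquad\theta=\tfrac12M|\kappa(f,g)|\int\psi_0 .$$
On the true histories, the conditional means now sum to $2\theta+o(M)$ in absolute value, by Lemma A.1(b). For fixed $v,w$ they still sum to $o(\sqrt M)$. In both cases the martingale has variance $O(M)=o(\theta^2)$. So we again obtain a test, which is a contradiction. ∎

### A.3 A Bounded $\beta$ Vanishes

**Proof of Proposition 3.5.** Suppose that $\beta(f_0,f_1,f_2)\ne0$, where $f_j$ is a centered $j$-observable. In this proof $f_j(i)$ denotes its value at agent $j$'s $i$th letter. We extend $\kappa$ and $\beta$ multilinearly to complex arguments.

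**Step 1: delayed products.** The extended states at which $j$ receives its letters form an irreducible finite chain, of period $d$, say. Replace $f_j(i)$ by the average of $f_j(i),\dots,f_j(i-d+1)$. By (M2), this does not change $\beta$.

Conditional on the cyclic class of the chain, the sequence $f_j(i)$ now has mean zero and exponentially decaying joint cumulants. In particular, $\gamma_j(a)=\mathbb Ef_j(i)f_j(i-a)$ decays exponentially. For $a\ge1$, define the centered observable
$$f_j^{(a)}(i)=f_j(i)f_j(i-a)-\gamma_j(a).$$

Conditional on the class, the covariance of $f_j(i_1)f_j(i_2)$ with $f_j(i_3)f_j(i_4)$ is a fourth cumulant plus two products of covariances. Its absolute value, summed over $(i_3,i_4)$, is uniformly bounded. It follows that, for any finitely supported $(x_a)$, the sum $\sum_{i\le n}\sum_ax_af_j^{(a)}(i)$ has variance at most $Cn\sum x_a^2+O(1)$.

For a centered $j$-observable $F$, the quantity $\kappa(F,F)$ is $\rho_j$ times the asymptotic variance per letter. So a fixed multiple of $(f_j^{(a)})_{a\ge1}$ is a unit family.

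For $|z_j|<1$, put
$$F_j=\sum_{a\ge1}z_j^af_j^{(a)},\qquad\mathcal B(z)=\beta(F_0,F_1,F_2),\qquad\mathcal K(z)=\kappa(F_1,F_2).$$
By (M3), the coefficients of these power series grow at most polynomially. This justifies the termwise operations below.

**Step 2: independent excursions.** Fix a state $o$ of the extended chain for $f_0,f_1,f_2$, and cut the run at its visits to $o$. The excursions are independent and identically distributed, with exponential tails. Let $\mu$ be their mean length. For one excursion, let $n_j$ be the number of letters delivered to $j$, and let $s_j$ be the sum of $f_j$. Put $\nu_j=\mathbb En_j=\mu\rho_j$, and note that $\mathbb Es_j=0$.

Write $\kappa^*$ for cumulant sums computed from the totals over successive excursions. We claim that, for centered observables $F,G,H$ of agents $0,1,2$ and of any memory,
$$\kappa^*=\mu\kappa\ \text{ on pairs},\qquad\mu\beta(F,G,H)=\kappa^*(F,G,H)-\kappa^*(G,H)\,\kappa^*(F,n_1)/\nu_1.\tag{3}$$

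To prove this, extend the chain further so that $F,G,H$ are functions of the state. Weight each step by $\exp(t_0F+t_1G+t_2H-y\tau_1)$, and let $\Lambda(t,y)$ be the logarithm of the spectral radius of the weighted matrix. Define $\Lambda^*$ in the same way for the first-return matrix on the states over $o$. Both functions are analytic near zero. Their derivatives there are the means and cumulant sums, per step and per excursion respectively.

If $\Lambda=0$, the positive eigenvector restricts to an eigenvector of the first-return matrix with eigenvalue 1, so $\Lambda^*=0$. The two equations therefore define the same implicit function $y(t)$. Its first derivatives vanish at zero. Computing its second derivatives in both ways gives the first part of (3), and (B1) gives $\partial_0\partial_1y=\partial_0\partial_2y=0$. Computing $\partial_0\partial_1\partial_2y$ in both ways then gives the second part.

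In particular,
$$\mathbb Es_0s_1=\mathbb Es_0s_2=0,\qquad\mu\beta(f_0,f_1,f_2)=\mathbb Es_0s_1s_2-\mathbb E[s_1s_2]\,\mathbb E[s_0n_1]/\nu_1.\tag{4}$$

**Step 3: a region of frequencies.** For small positive $\eta$ and $\delta_1<\delta_0$, let $\Omega$ be the set of $(\theta_0,\theta_1,\theta_2)$ with
$$\delta_1\le\theta_1\le\delta_0,\qquad\eta\theta_1\le\theta_2\le2\eta\theta_1,\qquad\theta_1^2\le\theta_0+\theta_1+\theta_2\le2\theta_1^2.$$
Write $\delta=\theta_1$, and take $z_j=re^{\mathrm i\theta_j/\nu_j}$ with $r=1-\delta_1^3$. Implied constants may depend on $\eta$, but not on $\delta_1$. For variables determined by one excursion, $O(\cdot)$ is meant in every $L^p$.

For $S\subseteq\{0,1,2\}$, put $Z_S=\prod_{j\in S}z_j^{n_j}$ and $D_S=1-\mathbb EZ_S$. Then $Z_S=1+O(\delta)$, and
$$\operatorname{Im}D_S=-\sum_{j\in S}\theta_j+O(\delta^3),\qquad\operatorname{Re}D_S=O(\delta^2).$$
So for small $\delta_0$ we have $|D_S|\asymp\delta$ for nonempty proper $S$, while $|D_{012}|\asymp\delta^2$.

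Define
$$R=\mathbb Es_0s_1s_2+\mathbb E[s_1s_2]\,\frac{\mathbb E[s_0Z_{12}]}{D_{12}}.$$
The fraction equals
$$-\frac{\theta_1\mathbb E[s_0n_1]/\nu_1+\theta_2\mathbb E[s_0n_2]/\nu_2}{\theta_1+\theta_2}+O(\delta).$$
By (4), we can fix $\eta$, and then $\delta_0$, so that $|R|\asymp1$ on $\Omega$.

**Step 4: the size of $\mathcal B$.** We show that on $\Omega$,
$$\mu\mathcal B(z)=R^2/D_{012}+O(\delta^{-1}),\qquad\mathcal K(z)=O(\delta^{-1}).\tag{5}$$

Suppress the index $j$ for the moment. If $f(1),\dots,f(n)$ are the values of $f$ in excursion $t$, put $p=\sum_iz^{n-i}f(i)$ and $p'=\sum_iz^if(i)$. Both are $s+O(\delta)$.

Let $A(t)$ be the stationary solution of $A(t)=ZA(t-1)+p$. It is the sum of all values of $f$ up to the end of excursion $t$, discounted by a factor $z$ per letter. The total of $F$ over excursion $t$ is $A(t-1)p'+p''$. Here $p''=O(1)$ is determined by that excursion, and accounts for the pairs inside it and for the centering.

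The constants $e=\mathbb Ep/D$ and $e'=\mathbb Ep'/D$ are $O(1)$. Put
$$V(t)=A(t)-e,\qquad\alpha=p+e(Z-1),\qquad\alpha'=p'+e'(Z-1).$$
Then $V(t)=ZV(t-1)+\alpha$. Adding $e'(V(t)-V(t-1))$ to the total of $F$ turns it into
$$\Delta(t)=V(t-1)\alpha'+\zeta,\qquad\zeta=ep'+p''+e'\alpha=O(1).$$
The variables $V,\alpha,\alpha'$ have mean zero, and so does $\zeta$ because $F$ is centered. Also $\alpha,\alpha'=s+O(\delta)$, and $V(t-1)$ is independent of excursion $t$. Thus the $\Delta(t)$ are martingale differences, and by (M2) we may use them to compute $\kappa^*$.

Restore the indices. We repeatedly use the fact that $\mathbb E[\xi Z_S]=O(\delta)$ whenever $\xi=O(1)$ has mean zero. Let $m_S=\mathbb E\prod_{j\in S}V_j$. Stationarity gives $m_{jl}=\mathbb E[\alpha_j\alpha_l]/D_{jl}$. By (4),
$$m_{01},\,m_{02}=O(1),\qquad m_{12}=O(\delta^{-1}).$$
With $\{i,j,l\}=\{0,1,2\}$, stationarity also gives
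$$D_{012}\,m_{012}=\mathbb E\alpha_0\alpha_1\alpha_2+\sum_im_{jl}\,\mathbb E[\alpha_iZ_{jl}]=R+O(\delta).\tag{6}$$

We now evaluate (2). Its first term is
$$m_{012}\,\mathbb E\alpha'_0\alpha'_1\alpha'_2+O(\delta^{-1}).\tag{7}$$
For the other terms, fix $i$ and put $u_S=\sum_{t\ge0}\mathbb E\big[\Delta_i(0)\prod_{j\in S}V_j(t)\big]$ for $S\not\ni i$. Conditioning on the past gives
$$\sum_{t\ge1}\mathbb E\,\Delta_i(0)\Delta_j(t)\Delta_l(t)=\mathbb E[\alpha'_j\alpha'_l]\,u_{jl}+O(|u_j|+|u_l|).\tag{8}$$
The recursion for $V_j$ gives
$$D_ju_j=m_{ij}\mathbb E[\alpha'_iZ_j]+\mathbb E[\zeta_i\alpha_j]=O(1),$$
so $u_j=O(\delta^{-1})$, and likewise for $u_l$. The recursion for $V_jV_l$ then gives
$$\begin{aligned}D_{jl}u_{jl}&=\mathbb E[\Delta_i(0)V_j(0)V_l(0)]+O(\delta)(|u_j|+|u_l|)\\&=m_{012}\mathbb E[\alpha'_iZ_{jl}]+m_{jl}\mathbb E[\zeta_iZ_{jl}]+O(1+|m_{ij}|+|m_{il}|).\end{aligned}$$
The middle term of the last line is $O(1)$.

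If $i\ne0$, it follows that $u_{jl}=O(\delta^{-2})$, while $\mathbb E[\alpha'_j\alpha'_l]=O(\delta)$ by (4). So (8) is $O(\delta^{-1})$. If $i=0$, then (8) equals
$$m_{012}\,\mathbb E[\alpha'_1\alpha'_2]\,\mathbb E[\alpha'_0Z_{12}]/D_{12}+O(\delta^{-1}).$$
Adding (7) and using (6), we obtain
$$\kappa^*(F_0,F_1,F_2)=m_{012}(R+O(\delta))+O(\delta^{-1})=R^2/D_{012}+O(\delta^{-1}).$$
Finally,
$$\kappa^*(F_1,F_2)=m_{12}\mathbb E\alpha'_1\alpha'_2+\mathbb E\zeta_1\zeta_2=O(\delta^{-1}),\qquad\kappa^*(F_0,n_1)=\mathbb E\zeta_0n_1=O(1).$$
Together with (3), this proves (5).

**Step 5: the contradiction.** Decreasing $\delta_0$ if necessary, (5) gives $|\mathcal B|\asymp\delta^{-2}$ on $\Omega$. The cross-section of $\Omega$ at $\theta_1=\delta$ has area $\eta\delta^3$. Hence
$$J:=\int_\Omega|\mathcal B|^2\,d\theta\asymp\log(\delta_0/\delta_1).$$
Take
$$\lambda_{abc}=\int_\Omega\overline{\mathcal B(z)}\,z_0^az_1^bz_2^c\,d\theta .$$
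Then $\sum\lambda_{abc}\,\beta(f_0^{(a)},f_1^{(b)},f_2^{(c)})=J$. By Bessel's inequality, $\sum|\lambda_{abc}|^2=O(J)$. Moreover,
$$\sum_{b,c}\lambda_{abc}\,\kappa(f_1^{(b)},f_2^{(c)})=\int z_0^a\Big(\iint\mathbf 1_\Omega\,\overline{\mathcal B}\,\mathcal K\,d\theta_1d\theta_2\Big)d\theta_0 .$$
For fixed $\theta_0$ we have $\delta\asymp|\theta_0|$. The inner region has area $O(|\theta_0|^3)$, and the integrand is $O(|\theta_0|^{-3})$. So the inner integral is bounded. By Bessel's inequality again, the squared moduli of these expressions have a bounded sum over $a$.

The $\lambda_{abc}$ decay exponentially. We may therefore apply (1) to finite truncations of their real and imaginary parts and pass to the limit. This gives $J^2=O(J+1)$, which is false as $\delta_1\to0$. ∎

### A.4 Deciding Balance

We use the following theorem of Arvind, Chatterjee, and Mukhopadhyay [2024]: *for a fixed number of tapes, equivalence of one-way multitape automata with weights in $\mathbb Q$ is decidable in deterministic polynomial time.* The functions computed by such automata are closed, with polynomial growth in size, under linear combinations and under products of functions on disjoint sets of tapes.

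**Proof of Proposition 3.6.** The observables $[u]-\langle u\rangle\tau_j$ span the centered $j$-observables. Substitute them into (B1) and (B2). Each left side becomes a linear combination of products, over disjoint tapes, of means and cumulant sums. The arguments of each of these belong to distinct agents, and are word indicators or clocks. It suffices to construct an automaton for each such mean or cumulant sum, as a function of the words.

Let $N_j(t)$ count the occurrences of a nonempty word $u_j$ among the letters that $j$ receives in steps $1,\dots,t$ of the stationary run. By (M3), the joint cumulant of these counts is $t$ times the desired cumulant sum, plus $O(1)$. It is also a linear combination of products of moments over disjoint sets of agents. We show that each moment $\mathbb E\prod_{j\in S}N_j(t)$ is a polynomial in $t$, up to an exponentially small error, and that automata compute its coefficients. Extracting the coefficient of $t$ in the cumulant then completes the proof.

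Build an automaton that simulates the stationary chain. For each $j\in S$, it guesses a stretch of consecutive letters delivered to $j$, and reads that stretch from tape $j$. It records whether it is before, inside, or after each stretch. If every step is given an additional weight $y$, its value is
$$\sum_ty^t\,\mathbb E\prod_{j\in S}N_j(t).$$
For a clock argument, the stretch is a single arbitrary letter, has weight $1/\rho_j$, and is not read from a tape. This adds at most three moves to a path.

Between moves that begin, continue, or end a stretch, the intervening steps sum to $(I-yP_J)^{-1}$. Here $J$ is the set of agents currently inside their stretches, and $P_J$ omits the transitions that deliver to them. If $J\ne\emptyset$, this matrix has no pole in the closed unit disc. If $J=\emptyset$, its only pole there is a simple one at $y=1$. A path meets the latter case at most four times.

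The generating function thus has a pole of order at most four at $1$, and no other pole in the closed disc. This gives the claimed form of the moment. The coefficients of the polynomial are fixed linear combinations of the coefficients of $(1-y)^{-1},\dots,(1-y)^{-4}$.

To compute these, expand each weight in powers of $1-y$ and let the automaton track the accumulated exponent. The negative exponents on a path total at least $-4$, so only accumulated exponents in $[-4,4]$ matter. The required expansions are computable in polynomial time by rational linear algebra. We obtain automata of polynomial size for (B1) and (B2), with at most three tapes, and test them for equivalence with zero. ∎

## Appendix B: Proofs for Section 4

### B.1 Leakage in Parity Systems

We first need an auxiliary fractional-moment estimate.

**Lemma B.1.** *Let $z_1,z_2,\dots$ be independent, identically distributed, and nonnegative, with $\eta=\mathbb E[z_1^{2/3}\log(e+z_1)]<1/48$. Let*
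$$U=\sum_{m\ge0}\ \sum_{0=t_0<t_1<\dots<t_m}\ \prod_{i=1}^mz_{t_i}(t_i-t_{i-1})^{-3/2}.$$
*Then $\mathbb EU^{2/3}\le(1-48\eta)^{-1}$.*

**Proof.** The *level* of a site $t$ is the least $\ell\ge1$ with $z_t\le\exp(2^\ell)$. Put $\gamma_\ell=1+2^{-\ell}$ and $\theta_\ell=\frac23\gamma_\ell\le1$. Then
$$\sum_{t\ge1}t^{-\gamma_\ell}\le2^{\ell+1},\qquad\sum_{0<s<t}s^{-\gamma_\ell}(t-s)^{-\gamma_\ell}\le12\cdot2^\ell\,t^{-\gamma_\ell}.\tag{9}$$
The second bound follows from the first by splitting the sum at $t/2$.

Let $\eta_\ell=12\cdot2^\ell\,\mathbb E[z_1^{\theta_\ell};\text{ level }\ell]$. At level $\ell$ we have $z^{\theta_\ell}\le2z^{2/3}$ and $2^\ell\le2\log(e+z)$. Hence $\sum_\ell\eta_\ell\le48\eta$. Put $A_\ell=(1-\eta_1-\dots-\eta_\ell)^{-1}$, with $A_0=1$.

Let $U_\ell$ be the part of $U$ that uses only sites of level at most $\ell$. Let $G_\ell(s,t)$ be the analogous sum over chains from $s$ to $t$, where only the interior sites carry factors $z$ and are restricted in level. Thus $U_0=1$ and $G_0(s,t)=(t-s)^{-3/2}$. We prove by induction on $\ell\ge1$ that
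$$\mathbb E\,G_\ell(0,t)^{\theta_\ell}\le A_\ell\,t^{-\gamma_\ell},\qquad\mathbb E\,U_\ell^{\theta_\ell}\le A_\ell .$$

Write $A=A_{\ell-1}$. By Jensen's inequality and the induction hypothesis, or directly if $\ell=1$,
$$\mathbb E\,G_{\ell-1}(0,t)^{\theta_\ell}\le At^{-\gamma_\ell},\qquad\mathbb E\,U_{\ell-1}^{\theta_\ell}\le A.$$
Split each chain in $G_\ell$ at its $m$ interior sites of level exactly $\ell$. This expresses $G_\ell$ as a sum of products of $m+1$ factors $G_{\ell-1}$ and $m$ site weights. The factors in each product depend on disjoint sites, so they are independent. The subadditivity of $x\mapsto x^{\theta_\ell}$ and (9) give
$$\mathbb E\,G_\ell(0,t)^{\theta_\ell}\le A\sum_{m\ge0}(A\eta_\ell)^m\,t^{-\gamma_\ell}=A_\ell\,t^{-\gamma_\ell}.$$
The same splitting applies to $U_\ell$, with a shifted copy of $U_{\ell-1}$ as the last factor. It gives $\mathbb EU_\ell^{\theta_\ell}\le A\sum_m(A\eta_\ell)^m=A_\ell$.

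Since $U_\ell\ge1$ and $\theta_\ell\ge2/3$, monotone convergence finishes the proof. ∎

**Proof of Proposition 4.2.** Consider the first $n$ rounds. Let $\mathcal W=(w_1,\dots,w_n)$ be their words, and write $c_t=c(w_t)$ and $a_t=a(w_t)$. Let $Y$ be the sequence of check bits, and let $\Xi$ be the three tapes. Given $\mathcal W$, the bits $Y$ are uniform, and $\mathcal W$ is independent of $\Xi$.

Let $J_t\in\mathbb Z^3$ count the bits read in step 1 of the first $t$ rounds. Together with $\mathcal W$, it determines the tape positions used by the checks of round $t$. Put
$$I_n=I(\mathcal W,Y;\Xi)=I(Y;\Xi\mid\mathcal W).$$

**(a)** Every round gives agent 0 at least one letter, so $L(n)\le I_n$. We have $I_n=\mathbb E\log Z$, where
$$Z=\mathbb E'\prod_{t=1}^n\big(1-a_t+a_t2^{c_t}\chi_t\big).$$
Here $\mathbb E'$ averages over an independent copy $J'$ of $J$. The variable $\chi_t$ indicates that all check bits of round $t$ agree with the exclusive-ors at the positions specified by $J'$.

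Condition on $\mathcal W$, the modes, $J$, and $J'$. For each check, the discrepancy between the check bit and the exclusive-or specified by $J'$ is a linear form over $\mathbb F_2$ in independent fair bits. It is identically zero in live rounds with $J'_t=J_t$. We claim that the remaining forms are linearly independent.

A decoy check contains a bit that appears nowhere else, so it occurs in no dependency. Suppose that the forms of a set of live checks sum to zero. On each tape, the positions that $J$ assigns to these checks must then be the same set as the positions that $J'$ assigns. Both assignments are strictly increasing, so they agree check by check. Hence $J'_t=J_t$ in every round involved, which proves the claim.

Put $z_t=z(w_t)$ in live rounds and $z_t=0$ in decoy rounds. By the claim, the conditional mean of the product in $Z$ is at most $\prod_t(1+z_t\mathbf 1\{J'_t=J_t\})$.

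A binomial variable with parameters $(s,1/2)$ takes each value with probability at most $s^{-1/2}$. So $J'$ agrees with $J$ at times $t_1<\dots<t_m$ with probability at most $\prod_i(t_i-t_{i-1})^{-3/2}$, where $t_0=0$. Expanding the product, we find that the mean of $Z$ given $\mathcal W$, the modes, and $J$ is at most $U$. Jensen's inequality and Lemma B.1 give
$$I_n\le\mathbb E\log U\le\tfrac32\log\mathbb EU^{2/3}\le-\tfrac32\log(1-48\eta).$$

**(b)** Write $p,a,c,z$ for the values at the given word $w$. Let $\Gamma$ list the live rounds with word $w$, together with $J_t$ at those rounds.

Given $\mathcal W$, the list of rounds has entropy
$$n\,\frac pa\Big(a\log\frac1a+(1-a)\log\frac1{1-a}\Big)\le np\log\frac ea .$$
Suppose that there are $m$ such rounds, with successive gaps $s_i$. By (I3), the values of $J$ at those rounds have entropy at most
$$\tfrac32\sum_i\log(6s_i)\le\tfrac32m\log(6n/m).$$
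This is concave in $m$, and $\mathbb Em=np$. So
$$H(\Gamma\mid\mathcal W)\le np\log(e/a)+\tfrac32np\log(6/p).$$
The variables $\Gamma,\mathcal W,\Xi$ determine $mc$ of the otherwise uniform check bits. By (I1),
$$I_n\ge npc\log2-H(\Gamma\mid\mathcal W)\ge np\log\frac{zp^{3/2}}{e\,6^{3/2}}.$$
The logarithm is positive because $12>6e^{2/3}$.

To pass from rounds to letters, let $C$ be an integer greater than $\mathbb E(|w_1|+c_1+1)$, which is finite because the system is finite-state. Consider the values of $\mathcal W$ with $\sum_t(|w_t|+c_t+1)\le Cn$. For these, the first $n$ rounds involve only the first $Cn$ letters of each agent, so their contribution to $I_n$ is at most $L(Cn)$. The remaining values contribute at most $\log2$ times the expectation of $\sum_tc_t$ on that event. This is $o(n)$ by the law of large numbers in $L^1$. Hence $L(Cn)\ge I_n-o(n)$, and $L(n)=\Theta(n)$. ∎

### B.2 Transcripts

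**Proof of Lemma 4.3.** Let the instance consist of pairs $(g_i,h_i)$ of nonempty words over $\{1,2\}$. Write $\bar g$ for the value of $g$ in base 3, so that distinct words have distinct values. Let $B$ be the largest of the numbers $3^{|g_i|}$ and $3^{|h_i|}$, and put $D=36B$.

A transcript has the form
$$\mathbf s_0\ i_1\ \mathbf s_1\cdots i_T\ \mathbf s_T,\qquad T\ge1.$$
The $i_t$ are indices of pairs, and are the distinguished letters. Each $\mathbf s_t=(x_t,y_t,u_t,v_t)$ is a tuple of integers written in unary with separators, where $x_t,y_t\ge0$ and $u_t,v_t\ge1$. The transcripts form a regular language.

A transcript has $4T+5$ *residuals*. Five of them are
$$x_0,\qquad y_0,\qquad v_0-1,\qquad x_T-y_T,\qquad u_T-v_T.$$
The others are, for $1\le t\le T$,
$$x_t-3^{|g_{i_t}|}x_{t-1}-\bar g_{i_t}u_{t-1},\qquad y_t-3^{|h_{i_t}|}y_{t-1}-\bar h_{i_t}u_{t-1},\qquad u_t-u_{t-1},\qquad v_t-Dv_{t-1}.$$
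Let $\mathrm{err}(w)$ be the sum of their absolute values.

**(a)** On transcripts, take $F(w)=\prod_d(\Lambda^d+\Lambda^{-d})/2$, where $d$ ranges over the residuals. Each factor is at least $(\Lambda/2)^{|d|}$, and is 1 if $d=0$.

Each residual is an affine function of at most two consecutive tuples. Before reading a tuple, the automaton guesses the following index, or that there is none, and verifies the guess later. It also chooses a sign, with weight $1/2$, for each residual in which that tuple is the first to appear. On each unary letter it multiplies by the appropriate power of $\Lambda$, and it accounts for the constant in $v_0-1$ at the start. Only boundedly many signs need to be stored at once.

**(b)** Given a solution of length $T$, take $v_t=D^t$ and $u_t=D^T$. Let $x_t$ and $y_t$ be $D^T$ times the values of $g_{i_1}\cdots g_{i_t}$ and $h_{i_1}\cdots h_{i_t}$. All residuals vanish. Repeating the solution makes $T$ arbitrarily large.

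**(c)** Write $E=\mathrm{err}(w)$. Let $x^*_t$ and $y^*_t$ be $u_T$ times the values of $g_{i_1}\cdots g_{i_t}$ and $h_{i_1}\cdots h_{i_t}$. Since the instance is unsolvable, $|x^*_T-y^*_T|\ge u_T$.

We have $|u_t-u_T|\le E$ and $|x_0|\le E$, and
$$|x_t-x^*_t|\le B|x_{t-1}-x^*_{t-1}|+(B+1)E.$$
By induction, $|x_t-x_t^*|\le(3B)^tE$, and likewise for $y$. Since $|x_T-y_T|\le E$, it follows that
$$u_T\le(9B)^TE.$$

On the other hand, if $d=v_t-Dv_{t-1}$, then $Dv_{t-1}\le v_t+|d|\le2^{|d|}v_t$, because $v_t\ge1$. In the same way, $v_T\le2^{|u_T-v_T|}u_T$. Multiplying these inequalities gives $D^T\le2^Eu_T$. Thus $4^T\le E\,2^E\le4^E$, so $T\le E$.

The indices and the residuals determine the transcript: compute $v$ forward, then $u$ backward, and then $x$ and $y$ forward. The same recursions bound all entries, and hence $|w|$, by $C^E$ for a computable $C$. There are at most $2^{2(4T+5)+E}$ integer vectors of length $4T+5$ whose absolute values sum to $E$. Since $1\le T\le E$, increasing $C$ bounds the number of transcripts of error $E$ by $C^E$. ∎
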